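# ϵ-Approximation with Iterate-Dependent Comparators for Constrained Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive-learning-rate algorithms are known to satisfy an averaged variational inequality with error $\mathcal O(K^{-1/2})$ after $K$ iterations, provided that the comparison point is fixed. That inequality does not imply stationarity. We give a modified algorithm for which the comparison point may be a function of the iterate. A single run has error $\mathcal O(K^{-1/2}+\ell K^{-1/3})$, uniformly over all self-maps of the constraint set with Hölder constant $\ell$ and exponent $\nu>1/2$. The bound is dimension-free, needs no Lipschitz gradient, and covers finite-sum and online problems. We also prove that no randomized algorithm can improve the exponent $1/3$, even for Lipschitz maps and exact gradients.**

***Index Terms*—Adaptive learning rate, ϵ-approximation, expected variational inequality, lower bound, nonconvex stochastic optimization, stochastic gradient complexity.**

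## I. Introduction

Adaptive-learning-rate optimization algorithms (ALROAs), such as AMSGrad [2] and AdaBelief [3], combine momentum with a preconditioner built from past gradients. This paper asks how close to stationarity such methods can get on a convex set $X$ when the objective $f$ is only differentiable.

### A. Existing results

Iiduka [1, Theorems IV.1 and IV.2] showed that ALROAs with constant or diminishing learning rates achieve

$$\frac1K\sum_{k=1}^K\mathbb E[\langle x_k-x,\nabla f(x_k)\rangle]\le\epsilon^2\qquad(x\in X)\tag{1}$$

with stochastic gradient complexity (SGC) $\mathcal O(\epsilon^{-4})$. The role of the batch size was examined further in [4]. For convex $f$, (1) bounds the optimality gap, so the order $\epsilon^{-4}$ is optimal [20].

### B. Motivation

The comparator $x$ in (1) cannot depend on $x_k$, and this makes (1) much weaker than stationarity. Take $f(x)=-x^2$ on $[-1,1]$ and points alternating between $\pm1/2$. For even $K$, the left side of (1) is $-1/2$, although every point is interior and has $|f'|=1$.

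To deduce stationarity one needs comparators such as $\phi(x_k)=P_X(x_k-\nabla f(x_k))$. We therefore seek a guarantee for a large class of maps $\phi\colon X\to X$ that keeps the optimal rate for constant maps.

### C. Contribution

We prove that one run of Algorithm 1 has error $\mathcal O(K^{-1/2}+\ell K^{-1/3})$ for all maps with Hölder constant $\ell$ and exponent $\nu>1/2$. The supremum over maps is inside the expectation, and the algorithm knows neither $\ell$ nor $\nu$. Setting $\ell=0$ recovers the rate of [1]. The result holds with constant learning rates (Theorem IV.1) and with diminishing ones (Theorem IV.2).

We then show that $\Omega(\epsilon^{-6})$ gradients are necessary for every fixed $\ell>1$ (Theorem IV.3). Thus the optimal dimension-free SGC is $\Theta(\epsilon^{-6})$ for all such $\ell$ and all $\nu\in(1/2,1]$.

**TABLE I: Dimension-free SGC for error $\epsilon^2$, with $\ell>1$ fixed**

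| | Constant maps | Lipschitz maps | Hölder maps, $\nu>1/2$ |
|---|---|---|---|
| ALROAs [1] | $\mathcal O(\epsilon^{-4})$ | — | — |
| Via Goldstein stationarity (Section III-A) | $\mathcal O(\epsilon^{-8})$ | $\mathcal O(\epsilon^{-8})$ | $\mathcal O(\epsilon^{-6-2/\nu})$ |
| This work, one run | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-6})$ | $\mathcal O(\epsilon^{-6})$ |
| Lower bound | $\Omega(\epsilon^{-4})$ [20] | $\Omega(\epsilon^{-6})$, this work | $\Omega(\epsilon^{-6})$, this work |

### D. Comparisons of our results with recent studies

Our criterion is the $\Phi$-expected variational inequality of Zhang et al. [6], applied to $\nabla f$. For general operators, they handle affine maps in time polynomial in the dimension, and they prove PPAD-hardness for a single quadratic map. Gradient descent is known to control the special maps that come from gradient fields [7] or proximal operators [8]. The stationarity guarantees for projected AMSGrad in [5] require weak convexity. To our knowledge, the optimal rate for all Lipschitz or Hölder maps had not been determined.

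Section II gives the assumptions, Section III the problem and the algorithm, and Section IV the results. Section V concludes. The proofs are in the Supplementary Material.

## II. Mathematical Preliminaries

### A. Notation and definitions

Let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For a positive-definite matrix $H$, put $\|x\|_H^2=\langle x,Hx\rangle$, and let $P_{X,H}$ be the projection onto $X$ in this norm. We write $P_X=P_{X,I}$. For a finite sequence of vectors, put $\|z\|_{\ell_2}^2=\sum_k\|z_k\|^2$.

### B. Assumptions on the constraint set, objective function, and gradient estimates

**Assumption II.1**

- (A1) $X\subset\mathbb R^d$ is nonempty, compact, and convex, with diameter at most $D$.
- (A2) $f$ is differentiable, with $f=\frac1n\sum_if_i$ (finite-sum) or $f=\mathbb E[f_\xi]$ (online).
- (A3) Each mini-batch $\mathcal S_k$ is drawn independently of the past, and $\mathbb E[\nabla f_{\mathcal S_k}(x)]=\nabla f(x)$ on $X$.
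- (A4) $\mathbb E[\|\nabla f_{\mathcal S_k}(x)\|^2]\le M^2$ on $X$.

These are the problem assumptions of [1], whose condition (A7) amounts to boundedness of $X$ when one constant serves every $x\in X$. They imply $\|\nabla f\|\le M$ on $X$.

## III. Nonconvex Optimization Problem with Iterate-Dependent Comparators

For $\ell\ge0$ and $\nu\in(0,1]$, let $\Phi(\ell,\nu)$ be the set of maps $\phi\colon X\to X$ such that

$$\|\phi(x)-\phi(y)\|\le\ell D\,(\|x-y\|/D)^\nu\qquad(x,y\in X).$$

It contains every $\ell$-Lipschitz self-map of $X$, and $\Phi(0,\nu)$ consists of the constant maps. For points $y_1,y_2,\ldots\in X$, put

$$R_t(\ell,\nu):=\sup_{\phi\in\Phi(\ell,\nu)}\sum_{k=1}^t\langle y_k-\phi(y_k),\nabla f(y_k)\rangle .$$

**Problem III.1** *Under Assumption II.1, generate $y_1,\dots,y_K\in X$ with $\mathbb E[R_K(\ell,\nu)]/K\le\epsilon^2$.*

### A. Related work

*1) Algorithms for fixed comparators:* The family in [1] includes gradient descent, which has no such guarantee.

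To see this, let $X$ be the unit disc and $\alpha$ a small learning rate. Let $x_k$ run through a regular polygon with $N=\lceil\pi/\alpha\rceil$ vertices on the circle of radius $1/2$. A sum of disjoint smooth bumps gives an $f$ with $\nabla f(x_k)=(x_k-x_{k+1})/\alpha$ and with gradient bounded by a universal constant. Gradient descent then circles forever. For the quarter-turn $\phi$ in the direction of motion,

$$\langle x_k-\phi(x_k),\nabla f(x_k)\rangle\ge\frac{\sin(2\pi/N)}{4\alpha}\approx\frac12 .$$

*2) Algorithms for Goldstein stationarity:* A distribution on a $\delta$-ball whose mean gradient has norm at most $\varepsilon$ can be found with $\mathcal O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients [10]. See [11], [12] for constrained and composite versions, and [13] for tight lower bounds.

Such a distribution has error $\mathcal O(\varepsilon D+M\delta+\ell MD(\delta/D)^\nu)$ against $\Phi(\ell,\nu)$. Making this at most $\epsilon^2$ gives the second row of Table I.

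### B. Proposed algorithm

Replacing $f$ by $z\mapsto f(x_0+Dz)/(MD)$ and $X$ by $(X-x_0)/D$, we may assume

$$M=D=1,\qquad x_0=0\in X.\tag{2}$$

Given a horizon $K$ and a preconditioner bound $B\ge1$, set $J=\lceil\frac23\log_2K\rceil$ and, for $0\le j\le J$,

$$\alpha=\frac1K,\qquad c=\frac1{8B},\qquad\beta_j=1-2^{-j},\qquad w_j=\frac1{(J-j+1)(J-j+2)}.\tag{3}$$

Note that $\sum_jw_j\le1$ and $w_J=1/2$.

**Algorithm 1** ALROA for Problem III.1

**Require:** parameters (3), a matrix $H_0$, $m_0^{(j)}=b_0=0$, and $\lambda_0=0$. For $k=1,\dots,K$:

1. $\mathbf d_k:=H_{k-1}^{-1}\sum_jw_j\beta_jm_{k-1}^{(j)}+b_{k-1}+\lambda_{k-1}x_{k-1}$.
2. $x_k:=P_{X,H_{k-1}}(x_{k-1}-\alpha\mathbf d_k)$.
3. $n_k:=\alpha^{-1}H_{k-1}(x_{k-1}-\alpha\mathbf d_k-x_k)$.
4. Draw $y_k$ uniformly from the segment $[x_{k-1},x_k]$.
5. $g_k:=\nabla f_{\mathcal S_k}(y_k)$ and $h_k:=g_k+n_k$.
6. $m_k^{(j)}:=\beta_jm_{k-1}^{(j)}+h_k$ for $0\le j\le J$.
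7. $b_k:=b_{k-1}+ch_k$ and $\lambda_k:=\lambda_{k-1}+c\langle h_k,x_{k-1}\rangle$.
8. Choose $H_k$ from the information observed so far.

Each iteration uses one mini-batch gradient, one projection, and $\mathcal O(\log K)$ vector updates.

Several ingredients come from earlier work:

- Sampling on a segment is used in [9], [10]. Its connections with momentum and dynamic regret are developed in [14], [15].
- Combining several momenta is the idea of [16].
- Step 7 learns the rate and center of a decoupled weight decay [17]. It resembles pressure control in molecular dynamics [18].

The role of step 7 is to secure the rate $K^{-1/2}$ for constant maps. The main point of the analysis is that the iterates still move slowly enough to give $K^{-1/3}$ for the other maps.

## IV. ϵ-Approximation of Algorithm 1

**Assumption IV.1**

- (A5) The matrices $H_k$ are symmetric, and $I\preceq H_0\preceq H_1\preceq\cdots\preceq BI$ almost surely.

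The choice $H_k=I$ is always allowed, so (A5) does not restrict the problem. The monotone diagonal preconditioners of [1, Table II] satisfy (A5) once their entries are clipped to $[1,B]$. Our upper bound on $H_k$ holds almost surely, whereas [1] asks for one in expectation.

Write $v_k=x_k-x_{k-1}$ and $G_k=H_k^{-1}$. Fix $t\in[K]$, and define $V,W\ge0$ by $V^2=\sum_{k\le t}\|v_k\|^2$ and

$$KW^2=\sum_{j=0}^J\frac{w_j}{2^j}\sum_{k=1}^t\|m_k^{(j)}\|_{G_k}^2+\frac{\|b_t\|^2+\lambda_t^2}{c}+\sum_{k=1}^t\Big(\tfrac12\|n_k\|_{G_{k-1}}^2+2K\langle n_k,v_k\rangle\Big).\tag{4}$$

Every term is nonnegative, because the projection in step 2 gives

$$\langle n_k,x_k-x\rangle\ge0\qquad(x\in X).\tag{5}$$

**Lemma IV.1** *Under (A1)–(A5) and (2), we have $\mathbb E[W^2]\le4$. The event $\mathcal A=\{\max_{k\le K}|\lambda_k|\le K\}$ has probability at least $1-1/(2K)$.*

**Lemma IV.2** *Under the same conditions, $V\le(11W+1)K^{-1/6}$ on $\mathcal A$.*

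### A. Constant learning rate rule

Put

$$S_\nu(K)=\sum_{i=0}^J(i+2)2^{-i(\nu-1/2)}.$$

For $\nu>1/2$, the full series $S_\nu:=S_\nu(\infty)$ is finite. At the endpoint, $S_{1/2}(K)=\mathcal O(\log^2(2K))$.

**Theorem IV.1** *Under (A1)–(A5), Algorithm 1 has the following properties.*

i) *For all $t\in[K]$, $\ell\ge0$, and $\nu\in(0,1]$,*

$$\frac{\mathbb E[R_t(\ell,\nu)]}K\le\sqrt B\,MD\left(\frac{36}{K^{1/2}}+\frac{276\,S_\nu(K)\,\ell}{K^{1/3}}\right).\tag{6}$$

ii) *For $\nu>1/2$, it solves Problem III.1 whenever*

$$K\ge\max\left\{\Big(\frac{72\sqrt BMD}{\epsilon^2}\Big)^2,\ \Big(\frac{552\,S_\nu\ell\sqrt BMD}{\epsilon^2}\Big)^3\right\}.$$

*With any fixed batch size, the SGC is $\mathcal O(\epsilon^{-4}+\ell^3\epsilon^{-6})$ for both finite-sum and online optimization.*

### B. Diminishing learning rate rule

Run Algorithm 1 successively with horizons $1,2,4,\dots$, taking the last iterate of each run as the next $x_0$. Number the points $y_k$ consecutively. The learning rate at iteration $k$ is then $2^{-\lfloor\log_2k\rfloor}$.

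**Theorem IV.2** *Under (A1)–(A5), this rule has the following properties.*

i) *For all $K\ge1$, $\ell\ge0$, and $\nu\in(0,1]$, the quantity $\mathbb E[R_K(\ell,\nu)]/K$ is at most four times the right side of (6).*

ii) *If $\nabla f$ is continuous on $X$, then*

$$\lim_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\Big[\max_{x\in X}\langle y_k-x,\nabla f(y_k)\rangle\Big]=0 .$$

### C. Optimality and comparison with previous studies

**Theorem IV.3** *There is a universal $c_0>0$ with the following property. For every $K\ge1$ and $M,D>0$, there are a dimension $d$ and a polytope $X\subset\mathbb R^d$ of diameter at most $D$ for which the following holds.*

*Consider any randomized algorithm that evaluates $(f,\nabla f)$ exactly at $K$ points of $X$ and returns $\hat y\in X$. There is an $f\in C^\infty(\mathbb R^d)$ with $\|\nabla f\|\le M$ on $X$ such that, for each $\ell\in(1,2]$, some nonrandom $\ell$-Lipschitz map $\phi\colon X\to X$ satisfies*

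$$\mathbb E[\langle\hat y-\phi(\hat y),\nabla f(\hat y)\rangle]\ge c_0(\ell-1)MD\,K^{-1/3}.$$

Taking $\hat y$ uniformly from the generated points shows that the order $\epsilon^{-6}$ in Theorem IV.1 is optimal for every fixed $\ell>1$. Since the gradients are exact, this applies to finite-sum and online problems with any batch size.

For $\ell=0$, Theorems IV.1 and IV.2 have the same order as the two theorems of [1]. The same run also controls all nonconstant maps, which yields the pointwise stationarity in Theorem IV.2 ii). The example in Section I-B shows that (1) alone cannot give that conclusion.

## V. Conclusion

One adaptive algorithm attains the optimal SGC $\mathcal O(\epsilon^{-4})$ for fixed comparators together with $\mathcal O(\epsilon^{-6})$ for all Hölder comparator maps of exponent above $1/2$. The latter order is optimal for each fixed $\ell>1$. We do not claim optimality for $0<\ell\le1$, for $\nu<1/2$, or in the dependence on large $\ell$.

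## Supplementary Material

In Parts A–D we use the normalization (2), so $\|x\|\le1$ on $X$. Put $T=2^J\in[K^{2/3},2K^{2/3})$.

### A. Proof of Lemma IV.1

Define

$$\mathcal E_k=\sum_jw_j\|m_k^{(j)}\|_{G_k}^2+\frac{\|b_k\|^2+\lambda_k^2}c,$$

and write $G=G_{k-1}$. Using $G_k\preceq G$ and expanding steps 6 and 7 gives

$$\mathcal E_k\le\mathcal E_{k-1}-\sum_jw_j(1-\beta_j^2)\|m_{k-1}^{(j)}\|_G^2+2\langle h_k,\mathbf d_k\rangle+\|h_k\|_G^2+2c\|h_k\|^2 .$$

Step 3 says that $\mathbf d_k=-Kv_k-Gn_k$. Hence

$$2\langle h_k,\mathbf d_k\rangle+\|h_k\|_G^2=-2K\langle h_k,v_k\rangle+\|g_k\|_G^2-\|n_k\|_G^2 .$$

Also, $2c\|h_k\|^2\le\frac14\|h_k\|_G^2\le\frac12\|g_k\|_G^2+\frac12\|n_k\|_G^2$ and $1-\beta_j^2\ge2^{-j}$. Therefore

$$\mathcal E_k+\sum_j\frac{w_j}{2^j}\|m_{k-1}^{(j)}\|_G^2+\tfrac12\|n_k\|_G^2+2K\langle n_k,v_k\rangle\le\mathcal E_{k-1}+\tfrac32\|g_k\|^2-2K\langle g_k,v_k\rangle.\tag{7}$$

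The function $f$ is differentiable and Lipschitz on each segment in $X$. Thus, conditionally on the first $k-1$ iterations,

$$\mathbb E[\langle g_k,v_k\rangle]=\int_0^1\langle\nabla f(x_{k-1}+\theta v_k),v_k\rangle\,d\theta=f(x_k)-f(x_{k-1}).$$

Summing (7) and using $f(x_0)-f(x_t)\le1$ gives $K\mathbb E[W^2]\le\frac32t+2K\le4K$.

By (7), the process

$$\mathcal E_k+2K\big(f(x_k)-\min_Xf\big)+\tfrac32(K-k)$$

is a nonnegative supermartingale whose initial value is at most $4K$. It exceeds $8K^2$ whenever $|\lambda_k|>K$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\mathcal A^c)\le1/(2K)$. ∎

### B. Proof of Lemma IV.2

Put $e_k=G_{k-1}\big(\sum_jw_j\beta_jm_{k-1}^{(j)}+n_k\big)$, so that

$$-Kv_k=e_k+b_{k-1}+\lambda_{k-1}x_{k-1}.\tag{8}$$

By (4), convexity, and $B^{-1}I\preceq G_k\preceq I$,

$$\|e\|_{\ell_2}\le(\sqrt T+\sqrt2)\sqrt K\,W\le3\sqrt{TK}\,W,\qquad\|m^{(J)}\|_{\ell_2}\le\sqrt{2BTK}\,W.\tag{9}$$

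Take the inner product of (8) with $v_k$ and sum over $k\le t$, using

$$2\langle v_k,x_{k-1}\rangle=\|x_k\|^2-\|x_{k-1}\|^2-\|v_k\|^2.$$

Substitute the sums that define $b_{k-1}$ and $\lambda_{k-1}$, and exchange the order of summation. This gives

$$KV^2=-\sum_{k\le t}\langle v_k,e_k\rangle-c\sum_{i\le t}\langle h_i,u_i\rangle+\frac12\sum_{k\le t}\lambda_{k-1}\|v_k\|^2,\tag{10}$$

where

$$u_i=x_t-x_i+\tfrac12\big(\|x_t\|^2-\|x_i\|^2\big)x_{i-1}.$$

These vectors satisfy $u_t=0$, $\|u_i\|\le\frac32$, and $\|u_i-u_{i+1}\|\le2\|v_{i+1}\|+\frac12\|v_i\|$.

Since $h_i=m_i^{(J)}-(1-1/T)m_{i-1}^{(J)}$, summation by parts yields

$$\Big|\sum_{i\le t}\langle h_i,u_i\rangle\Big|=\Big|\sum_{i<t}\Big\langle m_i^{(J)},u_i-u_{i+1}+\frac{u_{i+1}}T\Big\rangle\Big|\le\|m^{(J)}\|_{\ell_2}\Big(\frac52V+\frac{3\sqrt K}{2T}\Big).$$

On $\mathcal A$, the last term of (10) is at most $KV^2/2$. Using (9) and $c\sqrt{2B}\le1/5$, we obtain

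$$V^2\le7W\sqrt{T/K}\,V+WT^{-1/2}.$$

Hence $V\le7W\sqrt{T/K}+\sqrt W\,T^{-1/4}\le(11W+1)K^{-1/6}$. ∎

### C. Proof of Theorem IV.1

Put $\xi_k=g_k-\nabla f(y_k)$ and $\bar h_k=h_k-\xi_k=\nabla f(y_k)+n_k$. The $\xi_k$ are martingale differences with second moments at most $1$.

For $\phi\in\Phi(\ell,\nu)$, put $a_k=\phi(y_k)-\phi(y_t)$. By (5),

$$\langle y_k-\phi(y_k),\nabla f(y_k)\rangle\le\|v_k\|+\langle n_k,v_k\rangle+\langle\bar h_k,x_{k-1}-\phi(y_k)\rangle.$$

Consequently,

$$R_t(\ell,\nu)\le\sqrt K\,V+Y+\sup_\phi\Big|\sum_{k\le t}\langle\bar h_k,a_k\rangle\Big|,\tag{11}$$

where

$$Y=\sum_{k\le t}\langle n_k,v_k\rangle+\Big|\sum_{k\le t}\langle\bar h_k,x_{k-1}\rangle\Big|+\Big\|\sum_{k\le t}\bar h_k\Big\|.$$

*The term $Y$.* Step 7 and (4) give

$$\Big|\sum_{k\le t}\langle h_k,x_{k-1}\rangle\Big|+\Big\|\sum_{k\le t}h_k\Big\|=\frac{|\lambda_t|+\|b_t\|}c\le4\sqrt{BK}\,W .$$

The two corresponding noise sums each have expected norm at most $\sqrt K$. Also, $\sum_k\langle n_k,v_k\rangle\le W^2/2$. Lemma IV.1 therefore gives

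$$\mathbb E[Y]\le8\sqrt{BK}+2\sqrt K+2\le12\sqrt{BK}.\tag{12}$$

*The last term of (11).* We decompose by time scale, in the spirit of Young's estimate [19]. On sequences of length $t$, let $(\mathsf Sz)_k=z_{k-1}$ with $z_0=0$, and define

$$\mathsf E_j=(1-\beta_j)\sum_{i\ge0}\beta_j^i\mathsf S^i=\big(I+(2^j-1)(I-\mathsf S)\big)^{-1}.$$

Then $\mathsf E_0=I$ and $\mathsf E_jh=2^{-j}m^{(j)}$. The resolvent identity gives

$$\mathsf E_j-\mathsf E_{j+1}=\frac{2^j}{2^{j+1}-1}(I-\mathsf E_{j+1})\mathsf E_j .$$

Telescoping, we get

$$\Big|\sum_{k\le t}\langle\bar h_k,a_k\rangle\Big|\le\|\mathsf E_J\bar h\|_{\ell_2}\|a\|_{\ell_2}+\sum_{j<J}\|\mathsf E_j\bar h\|_{\ell_2}\,\|(I-\mathsf E_{j+1}^*)a\|_{\ell_2}.\tag{13}$$

Define $W'\ge0$ by $KW'^2=\sum_jw_j2^j\|\mathsf E_j\xi\|_{\ell_2}^2$. Orthogonality of martingale differences gives $\mathbb E\|(\mathsf E_j\xi)_k\|^2\le2^{-j}$, so $\mathbb E[W'^2]\le1$. Put $U=\sqrt BW+W'$. Then $\mathbb E[U^2]\le9B$, and (4) gives

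$$\|\mathsf E_j\bar h\|_{\ell_2}\le U\sqrt{\frac K{w_j2^j}}\le U\sqrt{\frac KT}\,(J-j+2)\,2^{(J-j)/2}.\tag{14}$$

Since $a_t=0$, the $k$th entry of $a-\mathsf S^{*i}a$ is $\phi(y_k)-\phi(y_{\min\{k+i,t\}})$. The sequence $(y_k-y_{\min\{k+i,t\}})_k$ has $\ell_2$ norm at most $(i+1)V$. By concavity,

$$\|a-\mathsf S^{*i}a\|_{\ell_2}\le\ell\sqrt K\,\big((i+1)V/\sqrt K\big)^\nu .$$

Under the geometric weights of $\mathsf E_{j+1}$, the mean of $i+1$ is $2^{j+1}$. Jensen's inequality and Lemma IV.2 thus give, on $\mathcal A$,

$$\|(I-\mathsf E_{j+1}^*)a\|_{\ell_2}\le\ell\sqrt K\Big(\frac{2^{j+1}V}{\sqrt K}\Big)^\nu\le4\ell\sqrt K\,(11W+1)\,2^{-(J-j)\nu}.\tag{15}$$

We also have $\|a\|_{\ell_2}\le\ell\sqrt K$. By (13)–(15), the last term of (11) is, on $\mathcal A$, at most

$$4\ell KT^{-1/2}S_\nu(K)\,U(11W+1).$$

The Cauchy–Schwarz inequality gives $\mathbb E[U(11W+1)]\le69\sqrt B$.

Finally, $\mathbb E[V1_{\mathcal A}]\le23$, and $R_t\le K$ outside $\mathcal A$. Combining these bounds with (12),

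$$\mathbb E[R_t]\le\tfrac12+23\sqrt K+12\sqrt{BK}+276\sqrt B\,S_\nu(K)\,\ell K^{2/3}.$$

This proves i). Part ii) follows by making each term of (6) at most $\epsilon^2/2$. ∎

### D. Proof of Theorem IV.2

i) The first $K$ iterations meet only runs with horizon $2^e\le K$. The quantity $R_K$ is at most the sum of the corresponding quantities for these runs, and (6) also covers the incomplete last run. The claim follows from

$$\sum_e2^{e/2}\le4K^{1/2},\qquad\sum_e2^{2e/3}\le4K^{2/3}.$$

ii) Given $\delta>0$, choose a Lipschitz map $F$ with $\|F-\nabla f\|\le\delta$ on $X$. The map $\phi(y)=P_X(y-F(y)/\delta)$ is Lipschitz, and $\phi(y)$ minimizes $\langle F(y),x\rangle+\frac\delta2\|x-y\|^2$ over $x\in X$. Hence

$$0\le\max_{x\in X}\langle y-x,\nabla f(y)\rangle\le\langle y-\phi(y),\nabla f(y)\rangle+3\delta .$$

Apply i), let $K\to\infty$, and then let $\delta\to0$. ∎

### E. Proof of Theorem IV.3

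We fold a valley with $L$ stages into a set of bounded diameter. Each stage is hidden by a maximum of $L^2$ affine functions, as in [20]. A ridge that slopes back to the entrance removes unwanted stationary points, following the idea of the path constructions in [21], [22].

**Step 1: Construction.** Put

$$L=\max\{100,\lceil(4K)^{1/3}\rceil\},\qquad N=L^2,\qquad\gamma=\frac1{3L+10},\qquad\delta=\frac{10^{-3}}N .$$

For $d$ large, let

$$X=\Big\{z=(x,s)\in[0,1]^{d-1}\times[0,7]:\ \sum_ix_i\le3N\Big\}.$$

We use the Euclidean norm $\|z\|^2=\|x\|_2^2/N+s^2$, in which $X$ has diameter less than $8$.

Choose $L+1$ disjoint ordered blocks of $N$ coordinates, and denote their entries by $x_{j,i}$ for $0\le j\le L$ and $i\in[N]$. Define

$$q_j=\frac1N\sum_ix_{j,i},\qquad p_j=\min_i\{x_{j,i}+(i-1)\delta\},\qquad q_{-1}=p_{L+1}=1.$$

Thus $0\le p_j\le q_j+10^{-3}$ for $0\le j\le L$. For $j\in[L]$, put

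$$r_j=\max\{1-q_{j-1},1-q_j\},\qquad\rho=\min_jr_j,\qquad\psi=1000(\rho-0.02)_+ .$$

Since $\sum_{j=0}^Lq_j\le3$, any two indices with $r_j<1/4$ are adjacent.

Where $\rho<0.1$, define

$$\tau^+=\min_{j:\,r_j<1/4}\big[\max\{100r_j,1-p_{j+1}\}+3(L-j)\big],$$

$$\tau^-=\min_{j:\,r_j<1/4}\big[\max\{100r_j,1-q_{j-2}\}+3j\big].$$

Comparison with an index attaining $\rho$ shows that every minimizing index has $r_j\le0.13$. Hence $\tau^\pm$ are continuous and piecewise affine, and $0\le\gamma\tau^\pm\le1$.

Let $F=\min\{F_1,F_2,F_3,F_4\}$, where

$$F_1=2s+r_1,\qquad F_2=s+3+\psi+\gamma\tau^-,$$

$$F_3=40(7-s+\psi)-13+10^{-6}\gamma\tau^+,\qquad F_4=2000r_1-s-2,$$

and $F_2=F_3=+\infty$ where $\rho\ge0.1$.

We have $F_1\le15$ everywhere, while $F_2,F_3\ge33$ where $\rho\ge0.05$. So $F$ is continuous and piecewise affine. Since $\gamma\sqrt N\le1$, it is Lipschitz with a universal constant $M_0$.

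**Step 2: Directions along the valley.** Put $\sigma(z)=(q_0,\dots,q_L,s)$ and $\kappa=10^{-7}$. Call $z'=(x',s')\in X$ *close* to $z$ if $\|\sigma(z')-\sigma(z)\|_\infty\le\kappa$. Derivative estimates below hold at almost every close $z'$.

Let $Z=\{z\in X:q_L\le1/2\}$. For $j\in[L-1]$, let $t_j$ be the indicator vector of blocks $j-1,j,j+1$. It is feasible, and $r_j(t_j)=r_{j+1}(t_j)=0$.

*Claim.* Let $z\in Z$ with $\rho(z)\le0.05$. There is $t^+\in\{t_j\}$ such that

$$\langle\nabla\tau^+(z'),(x'-t^+,0)\rangle\ge0.01,\qquad\langle\nabla\psi(z'),(x'-t^+,0)\rangle\ge\psi(z').\tag{16}$$

If also $r_1(z)\ge1/2000$, the same holds for $\tau^-$ with some $t^-\in\{t_j\}$. We may take $t^-=t_1$ when $r_1(z)\le0.015$.

To prove the claim, recall that an affine function that is nonpositive at $t$ has derivative along $x'-t$ at least its value at $x'$.

Suppose first that some $r_j(z)\le0.015$. Take the largest such $j$ and put $t^+=t_j$. Then $r_j(z')<0.02$, so $\psi$ vanishes near $z'$ and index $j-1$ does not attain $\tau^+$. There are two possibilities:

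- If index $j$ attains $\tau^+$, the derivative is at least $\max\{100r_j,1-p_{j+1}\}\ge r_{j+1}-10^{-3}>0.01$.
- If index $j+1$ attains $\tau^+$, the active term is $100r_{j+1}>1$, and the derivative exceeds $1$.

Suppose next that every $r_j(z)>0.015$. Take the smallest $j$ with $r_j(z)\le0.2$ and put $t^+=t_j$. Any index $i$ attaining $\tau^+$ or $\rho$ at $z'$ lies in $\{j,j+1\}$. It has $100r_i(z')>1$ and $r_i(t_j)=0$, which gives (16).

For $\tau^-$, reverse the order of the indices and use $t^-=t_{\max\{j-1,1\}}$. The only new case is the endpoint $j=1$, where the derivative is $100r_1(z')\ge0.025$. This proves the claim.

We also note that $|\langle\nabla\tau^+,(x'-t_j,0)\rangle|\le100$ for every $j$.

**Step 3: Local comparators.** For each $z\in Z$ we construct a $1$-Lipschitz field $u_z$ such that $z'-u_z(z')\in X$ for all $z'\in X$, and

$$\langle\nabla F(z'),u_z(z')\rangle\ge10^{-8}\gamma\quad\text{for almost every close }z'.\tag{17}$$

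Let $\mathcal I=\{i:F_i(z)\le F(z)+1\}$. Between close points, each finite $F_i$ changes by less than $1/2$. So only indices in $\mathcal I$ can attain $F$ at $z'$.

Four facts hold at $z$.

- (a) If $4\in\mathcal I$, then $F_4\le16$ gives $r_1\le0.0125$ and $\psi=0$. Then $-9\le F_4\le F_3+1$ gives $7-s\ge1/20$.
- (b) If $2\in\mathcal I$, then $F_2\le F_1+1$ gives $s\ge1$. Also, $3\le F_2\le F_3+1$ gives $7-s+\psi\ge1/20$.
- (c) If $3\in\mathcal I$, then $F_3\le16$ gives $\psi<s-6$. Hence $F_2<F_1-2$ and $1\notin\mathcal I$.
- (d) If $\mathcal I$ meets $\{1,2\}$, then $F_4\ge F\ge-1$, so $r_1\ge1/2000$.

These facts and (16) settle four cases.

| Case | $u_z(z')$ | Lower bound on the derivative |
|---|---|---|
| $\mathcal I=\{1\}$ | $(x'-t_1,0)$ | $1/4000$ |
| $2\in\mathcal I\subset\{1,2\}$ | $(0,s')$ | $1/2$ |
| $\mathcal I=\{3\}$ | $(x'-t^+,0)$ | $10^{-8}\gamma$ |
| $4\in\mathcal I\subset\{3,4\}$ | $(0,s'-7)$ | $1/40$ |

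In the remaining case, $\mathcal I$ meets both $\{1,2\}$ and $\{3,4\}$. By (c), $1\in\mathcal I$ implies $4\in\mathcal I$, so $\mathcal I$ contains $2$ or $4$. Hence $\rho(z)\le0.05$, and (a) and (b) give $7-s'+\psi(z')\ge1/40$. By (d), $t^-$ is defined. Take

$$u_z(z')=\big(x'-t^-,\ 10^{-3}\gamma(s'-7)\big).$$

The derivatives along this field are bounded as follows:

- For $F_2$, the derivative is at least $0.01\gamma-0.007\gamma=0.003\gamma$.
- For $F_3$, it is at least $40\psi(z')+0.04\gamma(7-s')-10^{-4}\gamma\ge9\cdot10^{-4}\gamma$.
- If $1$ or $4$ lies in $\mathcal I$, then $4\in\mathcal I$, so $t^-=t_1$ by (a). The derivatives of $F_1$ and $F_4$ are then at least $1/4000-0.014\gamma>10^{-4}$.

This proves (17).

**Step 4: Gluing and smoothing.** Put $\kappa'=\kappa/4$. With independent uniform variables $\omega_i\in[0,1)$, define the random rounding

$$\pi_i(z)=\kappa'\big\lfloor(\sigma_i(z)-\kappa')_+/\kappa'+\omega_i\big\rfloor .$$

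It satisfies $\|\pi(z)-\sigma(z)\|_\infty\le\kappa/2$.

For each value of $\pi$ that can arise from a point of $Z$, fix one such point $z_\pi$ and assign to that value the field $u^\pi=u_{z_\pi}$. Assign the zero field to all other values. Define

$$u(z)=\mathbb E[u^{\pi(z)}(z)].$$

By convexity, $z-u(z)\in X$. Every $z\in Z$ is close to $z_{\pi(z)}$, so (17) gives $\langle\nabla F,u\rangle\ge10^{-8}\gamma$ almost everywhere on $Z$.

For any $z,z'\in X$, at most $6/\kappa'+1$ coordinates exceed $\kappa'$ in $\sigma(z)$ or $\sigma(z')$. Also, $\|\sigma(z)-\sigma(z')\|_2\le\|z-z'\|$. Hence

$$\mathbb P(\pi(z)\ne\pi(z'))\le\frac{\sqrt{6/\kappa'+1}}{\kappa'}\|z-z'\| .$$

All local fields are $1$-Lipschitz and have norm at most $8$. Therefore $u$ is Lipschitz with a universal constant $C_0\ge1$.

Extend $F$ to a Lipschitz function on $\mathbb R^d$. Let $\zeta$ have a smooth density supported in the interior of $X$, chosen independently of the blocks, and put

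$$f(z)=\mathbb E[F((1-\theta)z+\theta\zeta)].$$

Then $f\in C^\infty$, and $\|\nabla f\|\le M_0$ on $X$. Replacing $u((1-\theta)z+\theta\zeta)$ by $u(z)$ changes the inner product with $\nabla F$ by at most $8M_0C_0\theta$. For a sufficiently small $\theta\in(0,\delta/6]$, we therefore have

$$\langle\nabla f(z),u(z)\rangle\ge\tfrac12\,10^{-8}\gamma\qquad(z\in X,\ q_L\le1/4).\tag{18}$$

Everywhere on $X$, this inner product is at least $-8M_0$.

**Step 5: Hiding the blocks.** Choose the ordered blocks uniformly at random. For the analysis, reveal their coordinates on the following fixed schedule:

- Reveal blocks $0$ and $1$ at the start.
- After each query, reveal the next coordinate of the current block.
- Once more than $N/2$ coordinates of a block are revealed, reveal the rest and move to the next block.

Treat the output as one more query. Since $K\le(L-3)N/2$, block $L$ is still unrevealed at that time.

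Call a query *good* if all its unrevealed block entries are at most $\delta/3$. Suppose a good query is made when $i\le N/2$ coordinates of the current block $j$ are known. At every point used in the smoothing, the unrevealed entries are at most $\delta/2$. Hence $r_{j'}>1/4$ for all $j'\ge j$, and the minimum defining $p_j$ is attained among its first $i+1$ terms. The response is thus determined by the coordinates revealed after this query.

By induction, as long as all earlier queries are good, the next query agrees with a fixed function of the revealed coordinates and the algorithm's randomness. Given these, each unrevealed position is uniform among at least $d-1-(L+1)N$ positions. A point of $X$ has at most $9N/\delta$ entries $x_i$ above $\delta/3$. The probability that some query is not good is therefore at most

$$\frac{9(K+1)(L+1)N^2}{\delta\,\big(d-1-(L+1)N\big)},$$

which tends to zero as $d\to\infty$.

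A good output satisfies $q_L\le1/4$. For $d$ large enough, depending only on $K$, (18) gives

$$\mathbb E[\langle\nabla f(\hat y),u(\hat y)\rangle]\ge\tfrac14\,10^{-8}\gamma .$$

This inequality then holds for at least one fixed choice of blocks.

For $\ell\in(1,2]$, put $\phi(z)=z-(\ell-1)u(z)/C_0$. This map is $\ell$-Lipschitz, and it maps $X$ into $X$ by convexity. Since $\gamma$ is at least a universal multiple of $K^{-1/3}$, rescaling $X$ and $f$ to the bounds $D$ and $M$ completes the proof. ∎
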